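# THE YEH–BRADLEY CONJECTURE IN EVERY DEGREE FOR EFFICIENT BLOCK DESIGNS WITH LARGE REPLICATION

Claude

*Autonomous unpublished manuscript*

We study block experiments in which the response drifts along the units of each block according to a polynomial of degree $p$. For $p=1$, Yeh and Bradley conjectured that a divisibility condition decides whether a design can be made trend-free by reordering within blocks. We prove a version of this statement for every $p$. Let a binary design have block size $k$, constant replication $r\ge r_0(p)$ and smallest canonical efficiency factor at least $r^{-1/20}$. Then it can be made trend-free if and only if $\gcd(k,\operatorname{lcm}(1,\dots,p+1))$ divides $r$. The threshold $r_0(p)$ is not explicit, but it depends on $p$ alone. For each degree, this settles the question for all but finitely many balanced incomplete block designs and for all complete block designs with at least $r_0(p)$ blocks. The resulting balanced designs are universally optimal under a trend common to all blocks, with fixed or random block effects.

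## 1. Introduction

The units of a block are often used one after another, or lie side by side, and the response may drift along them. Cox [6] showed that a well-chosen order can remove such a drift from the treatment comparisons without loss of information. Bradley and Yeh [2] developed the corresponding theory of *trend-free* block designs.

An experimenter usually has a good block design in hand before thinking about order. The natural question is whether that design can be made trend-free merely by permuting treatments within blocks. For a linear trend, Yeh and Bradley [19] conjectured that a connected binary design with block size $k$ and replication $r$ can be converted in this way exactly when $r(k+1)$ is even. Stufken [17] found counterexamples. Chai and Majumdar [3] proved the conjecture for even $k$ and for balanced incomplete block (BIB) designs.

Majumdar and Stufken [14] placed the subject in a mixed model with a linear trend. Their optimal designs come from semibalanced arrays, which typically need many more blocks than BIB designs. They also noted, in their Remark 3.8, that the optimality result of [3] for a common trend extends to random block effects. A conversion theorem therefore yields optimal designs with no additional blocks.

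Much less is known for curved trends. A linear trend can be cancelled by pairing each position with its mirror image, but this fails already for a quadratic. If $k$ divides $r$, König's edge-colouring theorem puts every treatment equally often in every position, which removes all trends. Beyond this case, see Lin and Dean [12] for cyclic and generalized cyclic designs, Chai and Stufken [4] for a study of higher degrees, and Lin and Stufken [13] for a search algorithm. We know of no analogue of the theorem of Chai and Majumdar for any degree above one.

We prove such a theorem for every degree $p$, and for a class much wider than BIB designs. The necessary divisibility condition is sufficient for every binary equireplicate design with $r\ge r_0(p)$ whose smallest canonical efficiency factor is at least $r^{-1/20}$. No symmetry is assumed, and $k$ may be arbitrarily large compared with $r$. Examples show that neither the replication bound nor the efficiency bound can be omitted. This is an existence theorem, and the threshold given by the proof is far too large for direct practical use.

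The main difficulty arises for large blocks, where two treatments may meet at most once and a treatment may occupy only a tiny fraction of the positions. We decompose the design exactly into narrow layers to which König's theorem applies, and give each layer its own trend-free set of positions.

Several ingredients have precedents. Frieze and Molloy [8] used the local lemma to split expanders, and Thomassen [18] studied factors with prescribed degree residues. Partitions into sets with equal power sums go back to Prouhet; see Choudhry [5]. Our construction of such sets uses a Fourier argument of the classical Hilbert–Kamke type (compare Freiman and Litsyn [7]) and absorption by zero-sum pairs (compare Müyesser and Pokrovskiy [16]).

Section 2 gives the model and the necessary condition. The main results are in Section 3, and Section 4 considers trends that vary between blocks. The longer proofs are in Section 5.

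## 2. Setup and basic results

There are $v\ge2$ treatments and $b$ blocks, each with positions $x=0,\dots,k-1$. A design $d$ puts treatment $d(x,j)$ in position $x$ of block $j$. Fix $p\ge1$. Let $\phi_t$ be the orthonormal polynomial of degree $t$ on the positions, with $\phi_t=0$ for $t\ge k$. We use the model

$$y_{xj}=\mu+\tau_{d(x,j)}+\beta_j+\sum_{t=1}^p(\theta_t+\theta_{tj})\phi_t(x)+\varepsilon_{xj}.\tag{2.1}$$

The effects $\mu,\tau_i,\theta_t$ are fixed. The variables $\beta_j,\theta_{tj},\varepsilon_{xj}$ are uncorrelated, with mean zero and variances $\sigma_0^2,\sigma_t^2,1$. Put $\lambda_0=\sigma_0^2/(1+k\sigma_0^2)$ and $\lambda_t=\sigma_t^2/(1+\sigma_t^2)$ for $t\geq1$. Fixed block effects correspond to $\lambda_0=1/k$. The trend is *common* if $\lambda_1=\dots=\lambda_p=0$.

Let $N_d$ be the treatment–block incidence matrix, $M_d=(m_{ix})$ the treatment–position incidence matrix, and $X_{dj}$ the position–treatment incidence matrix of block $j$. Let $\mathbf r_d$ be the replication vector and $R_d=\operatorname{diag}(\mathbf r_d)$. Without any trend, the information matrix for $\tau$ is

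$$C_d^0=R_d-\lambda_0N_dN_d'-\frac{1-k\lambda_0}{bk}\mathbf r_d\mathbf r_d'.$$

Under (2.1), the inverse covariance matrix of a block is $I-\lambda_0\mathbf 1\mathbf 1'-\sum_t\lambda_t\phi_t\phi_t'$. The information matrix is therefore

$$C_d=C_d^0-\sum_{t=1}^p\lambda_t\sum_{j=1}^bX_{dj}'\phi_t\phi_t'X_{dj}-\sum_{t=1}^p\frac{1-\lambda_t}{b}M_d\phi_t\phi_t'M_d'.\tag{2.2}$$

For $p=1$ this is the minimal information matrix of [14].

A design is *trend-free* (of degree $p$) if $M_d\phi_t=0$ for $t=1,\dots,p$. Under a common trend, $C_d\preceq C_d^0$ in the Löwner order, with equality exactly for trend-free designs. A *rearrangement* of $d$ is a design with the same matrix $N_d$.

It is convenient to use an integer basis for the polynomials. Write

$$u(x)=\left(\binom x1,\dots,\binom xp\right),\qquad \bar u=\frac1k\sum_xu(x),\qquad \nu(x)=u(x)-\bar u.$$

Then $d$ is trend-free if and only if $\sum_xm_{ix}\nu(x)=0$ for every $i$. Define

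$$\kappa=\gcd\bigl(k,\operatorname{lcm}(1,\dots,p+1)\bigr).$$

For $p=1,2,3$, this is $\gcd(k,2)$, $\gcd(k,6)$ and $\gcd(k,12)$.

**LEMMA 2.1.** *For an integer $n$, we have $n\bar u\in\mathbb Z^p$ if and only if $\kappa\mid n$. In particular, $\kappa$ divides every replication of a trend-free design.*

PROOF. We have $\bar u_t=\binom{k}{t+1}/k=\binom{k-1}{t}/(t+1)$. Its denominator divides both $k$ and $t+1$, and hence $\kappa$. Conversely, let $q>1$ be a prime power dividing $\kappa$, so that $q\le p+1$. For $0<i<q$, the integers $i$ and $k-i$ contain the same power of that prime. Thus $\binom{k-1}{q-1}=\prod_{0<i<q}(k-i)/i$ is coprime to $q$, and $\bar u_{q-1}$ has denominator $q$. □

For a binary design with constant replication $r$, let $\operatorname{eff}(d)$ be the smallest eigenvalue of $I-N_dN_d'/(rk)$ on contrasts. This is the *smallest canonical efficiency factor*.

**LEMMA 2.2.** *Suppose that $d$ is binary and equireplicate, with $\operatorname{eff}(d)\ge\alpha$. Let $T$ be a set of at most $v/2$ treatments, of which $t_j$ occur in block $j$. Let $S$ be a set of at most $b/2$ blocks, of which $s_i$ contain treatment $i$. Then*

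$$\sum_j\frac{t_j(k-t_j)}k\ge\frac{\alpha r|T|}2,\qquad \sum_i\min(s_i,r-s_i)\ge\frac{\alpha k|S|}2.\tag{2.3}$$

PROOF. The first sum is the quadratic form of $rI-N_dN_d'/k$ at the indicator of $T$, so it is at least $\alpha r|T|(1-|T|/v)$. The matrices $N_dN_d'$ and $N_d'N_d$ have the same nonzero eigenvalues. The same argument therefore bounds $\sum_is_i(r-s_i)/r$, which is at most the second sum. □

## 3. Trend-free and optimal designs

In the next two subsections, $d$ is binary with constant replication $r$, and

$$\operatorname{eff}(d)\ge\alpha:=r^{-1/20},\qquad \kappa\mid r.\tag{3.1}$$

In particular, $k\ge2$. The word "large" always refers to a bound depending only on $p$.

### 3.1. Trend-free orders when $k\le r^{1/8}$

For small blocks, we choose the treatment–position incidence matrix first and then realize it. Call a $v\times k$ integer matrix *nearly uniform* if its row sums are $r$, its column sums are $b$, and its entries are within $2^{p+1}$ of $r/k$.

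**LEMMA 3.1.** *If $\kappa\mid r$, there is a nearly uniform matrix $M$ with $M\phi_t=0$ for $t=1,\dots,p$.*

**LEMMA 3.2.** *Suppose that (3.1) holds, $r$ is large and $k\le r^{1/8}$. Then every nearly uniform matrix equals $M_{d^*}$ for some rearrangement $d^*$ of $d$.*

### 3.2. Trend-free orders when $k>r^{1/8}$

For large blocks, we partition both the positions and the design.

**DEFINITION 3.3.** A set $A$ of positions is *trend-free* if $\nu(A):=\sum_{x\in A}\nu(x)=0$. A *layer of width $g$* is a set of treatment–block incidences of $d$ that contains exactly $g$ incidences of each block and a multiple of $g$, possibly zero, of each treatment.

**LEMMA 3.4.** *There is a constant $g_0(p)$ with the following property. If $k=g_1+\dots+g_L$, where each $g_l\ge g_0(p)$ is a multiple of $\kappa$, then the positions can be partitioned into trend-free sets of sizes $g_1,\dots,g_L$.*

**LEMMA 3.5.** *Suppose that (3.1) holds, $r$ is large and $k>r^{1/8}$. Then the incidences of $d$ can be partitioned into layers whose widths are multiples of $\kappa$ and at least $r^{1/9}$.*

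The four lemmas are proved in Section 5.

### 3.3. Main results

**THEOREM 3.6.** *For every $p\ge1$ there is a constant $r_0(p)$ such that the following holds. Let $d$ be a binary design with block size $k$, constant replication $r\ge r_0(p)$ and $\operatorname{eff}(d)\ge r^{-1/20}$. Then $d$ has a rearrangement that is trend-free of degree $p$ if and only if*

$$\gcd\bigl(k,\operatorname{lcm}(1,\dots,p+1)\bigr)\ \text{ divides }\ r.\tag{3.2}$$

PROOF. Necessity follows from Lemma 2.1. For $k\le r^{1/8}$, sufficiency follows from Lemmas 3.1 and 3.2.

For $k>r^{1/8}$, take the layers of Lemma 3.5. Their widths sum to $k$, so Lemma 3.4 gives them disjoint trend-free sets of positions of matching sizes.

Consider a layer of width $g$ with position set $A$. Cut the incidences of each treatment in the layer into groups of size $g$. The bipartite graph between groups and blocks is $g$-regular, so König's theorem splits it into $g$ perfect matchings. Give each matching its own position in $A$.

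Every block now uses each position of $A$ once, and so does every group. After all layers have been treated, we have a rearrangement in which $\sum_xm_{ix}\nu(x)$ is a sum of terms $\nu(A)=0$. □

**COROLLARY 3.7.** *Fix $p$. Condition (3.2) is necessary and sufficient for a trend-free rearrangement of*

(i) *every complete block design with at least $r_0(p)$ blocks, whatever the number of treatments;*

(ii) *every BIB design with $r\ge r_0(p)$, and hence all but finitely many BIB designs.*

PROOF. In both cases, $\operatorname{eff}(d)=v(k-1)/(k(v-1))>1/2$, and we may assume $r_0(p)\ge2^{20}$. A BIB design has $k\le r$ by Fisher's inequality, and $v\le r(k-1)+1$. Thus only finitely many have $r<r_0(p)$. □

The bound $\operatorname{eff}(d)\ge1/2$ also holds for duals of BIB designs and for square lattice designs, so the theorem covers these when $r\ge r_0(p)$.

**THEOREM 3.8.** *Let $d$ satisfy the hypotheses of Theorem 3.6 and condition (3.2), and let $d^*$ be a trend-free rearrangement. Assume model (2.1) with a common trend. Comparisons are with all designs having the same $v,b,k$.*

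(i) *If $d$ is optimal without trend, for a criterion that is monotone in the Löwner order, then $d^*$ is optimal with trend and attains the same criterion value.*

(ii) *If $d$ is a BIB design or a complete block design, then $d^*$ is universally optimal for every $\lambda_0\in[0,1/k]$.*

PROOF. We have $C_{d^*}=C_d^0$, while $C_{d'}\preceq C_{d'}^0$ for every competitor $d'$. This gives (i). In (ii), $C_d^0$ is completely symmetric. Its trace is maximal, since a binary equireplicate design minimizes both $\operatorname{trace}(N_dN_d')$ and $\mathbf r_d'\mathbf r_d$. Kiefer's criterion [11] applies. □

**REMARK 3.9.** Exceptional BIB designs exist, in contrast with the linear case. Take $p=3$ and the affine plane with $v=25$, $k=5$, $r=6$. Here $\kappa=1$. In a trend-free design, each row of $M_d$ would have the form $\frac65\mathbf 1'+c(1,-4,6,-4,1)$. The only nonnegative integer vector of this form is $(1,2,0,2,1)$, which leaves the middle position empty.

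**REMARK 3.10.** Connectedness cannot replace the efficiency bound, however large $r$ is. Let $p\ge2$, let $k>p+1$ be prime, and let $r>1$ satisfy $r\equiv1\pmod k$. List $k+1$ treatments cyclically $r$ times, then $2k-1$ further treatments cyclically $r$ times, and cut the list into consecutive blocks of size $k$.

This design is binary and connected, and $\kappa=1$. The first $k+1$ treatments fill some whole blocks and exactly one further unit. Adding their trend-free conditions forces $\nu(x)=0$ at that unit. This is impossible, because the positions have positive variance.

## 4. Robustness

The orders of Section 3 do not depend on any variance parameter. If the trend varies between blocks, they need not remain optimal. For balanced designs, the following bound shows that the loss is small when the variation is slight, or when it is bounded and the blocks are large.

**PROPOSITION 4.1.** *Let $d^*$ be a trend-free BIB or complete block design, and let $\lambda=\max_{1\le t\le p}\lambda_t<1$. Under (2.1), the average variance of the estimated treatment differences for $d^*$ is at most*

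$$1+\frac{\lambda_1+\dots+\lambda_p}{(k-1)(1-\lambda)}$$

*times that of any design with the same $v,b,k$.*

PROOF. Write $C_{d^*}^0=c(I-\mathbf 1\mathbf 1'/v)$. Since $C_{d^*}^0\succeq R_{d^*}-N_{d^*}N_{d^*}'/k$, we have $c(v-1)\ge b(k-1)$.

Let $B=C_{d^*}^0-C_{d^*}$. From (2.2) and $\sum_t\phi_t\phi_t'\preceq I-\mathbf 1\mathbf 1'/k$, we get $0\preceq B\preceq\lambda C_{d^*}^0$. As $d^*$ is binary, $\operatorname{trace}B\le b\sum_t\lambda_t$. The eigenvalues of $C_{d^*}$ on contrasts are therefore $c(1-z_i)$, where the $z_i\in[0,\lambda]$ have mean at most $\sum_t\lambda_t/(k-1)$.

The average variance is twice the mean reciprocal eigenvalue, and $(1-z_i)^{-1}\le1+z_i/(1-\lambda)$. Every competitor has trace at most $c(v-1)$, and hence mean reciprocal eigenvalue at least $1/c$. □

## 5. Proofs

Throughout, $p$ is fixed. The notation $o(\cdot)$ refers to $r\to\infty$ and is uniform in all other parameters. For the Hoeffding and Chernoff bounds and the local lemma, see [1].

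PROOF OF LEMMA 3.1. If $k\le p+1$, then $\kappa=k$, and we take all entries equal to $r/k$. Suppose that $k>p+1$.

The vectors $(1,u(x))$, $0\le x\le p$, form a basis of the lattice $\mathbb Z^{p+1}$. By Lemma 2.1, there is therefore an integer vector $m^\circ\in\mathbb Z^k$ with $\sum_xm^\circ_x=r$ and $\sum_xm_x^\circ u(x)=r\bar u$.

The vectors orthogonal to all polynomials of degree at most $p$ have a basis $\delta^0,\dots,\delta^{k-p-2}$, where $\delta^a_x=(-1)^{x-a}\binom{p+1}{x-a}$. Write

$$(r/k)\mathbf 1-m^\circ=\sum_ac_a\delta^a.$$

Multiplying the left side by $v$ gives the integer vector $b\mathbf 1-vm^\circ$. Since $\delta^a$ has leading entry $1$ in position $a$, every $vc_a$ is an integer. We can thus choose $c_{ia}\in\{\lfloor c_a\rfloor,\lceil c_a\rceil\}$ with $\sum_ic_{ia}=vc_a$.

Let row $i$ of $M$ be $m^\circ+\sum_ac_{ia}\delta^a$. The margins and moments are correct, and each entry differs from $r/k$ by at most $\sum_a|\delta^a_x|\le2^{p+1}$. □

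Two tools are needed for both Lemma 3.2 and Lemma 3.5. A *family* is a finite indexed collection of sets of blocks. The *degree* $\deg_{\mathcal P}(j)$ is the number of members of the family $\mathcal P$ that contain block $j$. For $\mathcal T\subseteq\mathcal P$, let $\partial\mathcal T$ be the number of blocks that lie both in a member of $\mathcal T$ and in a member of $\mathcal P\setminus\mathcal T$. Call $\mathcal P$ *$c$-expanding* if

$$\partial\mathcal T\ge c\min(|\mathcal T|,|\mathcal P\setminus\mathcal T|)\qquad\text{for all }\mathcal T\subseteq\mathcal P.$$

**LEMMA 5.1.** *Let $\mathcal P$ be $c$-expanding, and let the integers $a_j$ satisfy $0<a_j<\deg_{\mathcal P}(j)\le H$. Put $y_P=\sum_{j\in P}a_j/\deg_{\mathcal P}(j)$. A selection is a choice of subsets $P'\subseteq P$, $P\in\mathcal P$, such that each block $j$ lies in exactly $a_j$ of them.*

(i) *If integers $n_P$ satisfy $\sum n_P=\sum a_j$ and $|n_P-y_P|\le c/H$, there is a selection with $|P'|=n_P$ for all $P$.*

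(ii) *If $q\le c/H$ is a positive integer and integers $\rho_P$ satisfy $\sum\rho_P\equiv\sum a_j\pmod q$, there is a selection with $|P'|\equiv\rho_P\pmod q$ and $\bigl||P'|-y_P\bigr|\le q$ for all $P$.*

PROOF. (i) Fix $\mathcal T$ and put $t_j=\deg_{\mathcal T}(j)$. The quantity

$$\min(a_j,t_j)-\frac{a_jt_j}{\deg_{\mathcal P}(j)}=\min(a_j,t_j)\left(1-\frac{\max(a_j,t_j)}{\deg_{\mathcal P}(j)}\right)$$

is nonnegative, and is at least $1/H$ if $0<t_j<\deg_{\mathcal P}(j)$. The numbers $n_P-y_P$ sum to zero, so their sum over $\mathcal T$ is at most $(c/H)\min(|\mathcal T|,|\mathcal P\setminus\mathcal T|)$. Hence

$$\sum_j\min(a_j,t_j)\ge\sum_{P\in\mathcal T}y_P+\frac{\partial\mathcal T}H\ge\sum_{P\in\mathcal T}n_P.$$

Taking $\mathcal T=\mathcal P\setminus\{P\}$ shows that $n_P\ge0$. These inequalities are the max-flow min-cut conditions for supplies $n_P$, demands $a_j$ and unit capacities on the incidences. An integer flow gives the selection.

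(ii) The numbers $(y_P-\rho_P)/q$ have an integer sum. Round them up or down to integers $z_P$ with the same sum, and apply (i) with $n_P=\rho_P+qz_P$. □

**LEMMA 5.2.** *Let a finite graph have maximum degree at most $\Delta$, where $\Delta\ge4$. Assign to each vertex a subset of a collection of independent random variables, so that distinct nonadjacent vertices have disjoint subsets. For each nonempty connected vertex set $U$, let $B_U$ be an event determined by the variables of $U$, with $\Pr(B_U)\le\Delta^{-4|U|}$. Then, with positive probability, no $B_U$ occurs.*

PROOF. Put $z_U=\Delta^{-3|U|}$. Walking around a spanning tree shows that at most $\Delta^{2n-2}$ connected sets of size $n$ contain a given vertex. The sum of $z_U$ over the sets containing that vertex is thus at most $2\Delta^{-3}$.

At most $(\Delta+1)|U|$ vertices lie in or next to $U$, and $B_U$ is mutually independent of the events whose sets avoid these vertices. Over the remaining sets $U'$, we have $\sum z_{U'}\le|U|/4$. Therefore

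$$z_U\prod(1-z_{U'})\ge z_Ue^{-|U|/2}\ge\Pr(B_U),$$

which is the hypothesis of the general Lovász local lemma. □

PROOF OF LEMMA 3.2. Independently for each block, choose a uniformly random order and a uniformly random label in $\{1,\dots,k-1\}$. In a block with label $x$, call the treatments in positions $x-1$ and $x$ *open*. Their relative order will be decided later.

Let $\tilde m_{ix}$ count the occurrences of treatment $i$ in position $x$, where an open treatment contributes $1/2$ to each of its two possible positions. This is a sum of $r$ independent variables in $[0,1]$, with mean $r/k$. By Hoeffding's inequality,

$$|\tilde m_{ix}-r/k|\le\sqrt r\log r\tag{5.1}$$

fails with probability at most $2\exp(-2\log^2r)$.

For a set $T$ of at most $v/2$ treatments, let $\partial_xT$ count the blocks with label $x$ that have exactly one open treatment in $T$. By (2.3), its mean is

$$\sum_j\frac{2t_j(k-t_j)}{k(k-1)^2}\ge\frac{\alpha r|T|}{k^2}.$$

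Since $\alpha r/k^2\ge r^{7/10}$, Chernoff's bound shows that

$$\partial_xT\ge\alpha r|T|/(2k^2)\tag{5.2}$$

fails with probability at most $\exp(-r^{7/10}|T|/8)$.

Apply Lemma 5.2 to the graph that joins treatments sharing a block, with $\Delta=r^2$. For connected $T$ with $|T|\le v/2$, let $B_T$ be the event that (5.2) fails for some $x$, or that $T=\{i\}$ and (5.1) fails for some $x$. For large $r$, its probability is at most $r^{-8|T|}$. Fix an outcome in which none of these events occurs. Both sides of (5.2) add over the components of $T$, so (5.2) holds whenever $|T|\le v/2$.

Let $M=(m_{ix})$ be nearly uniform, and put $w_{ix}=\sum_{y<x}(m_{iy}-\tilde m_{iy})$. Then $\sum_iw_{ix}=0$. Since $k^3\le r^{3/8}$, for large $r$ we have

$$|w_{ix}|\le2k\sqrt r\log r\le\alpha r/(4k^2).$$

Fix a label $x$, and let $P_i$ be the set of blocks with that label in which $i$ is open. On the blocks with label $x$, the family $(P_i)$ has all degrees $2$ and is $\alpha r/(2k^2)$-expanding. The number $n_i=|P_i|/2+w_{ix}$ is an integer, because $\sum_{y<x}\tilde m_{iy}-|P_i|/2$ is an integer.

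Lemma 5.1(i), with $H=2$ and $a_j=1$, gives a selection with $|P_i'|=n_i$. Put $i$ in position $x-1$ in the blocks of $P_i'$, and in position $x$ in the other blocks of $P_i$. Do this for every label.

For each $x$, treatment $i$ now occurs in positions below $x$ exactly $\sum_{y<x}\tilde m_{iy}+w_{ix}=\sum_{y<x}m_{iy}$ times. The rearrangement therefore has treatment–position matrix $M$. □

For Lemma 3.4 we need small sets of positions with prescribed moments. Write $\|z\|=\max_t|z_t|/k^t$ and $D=p(p+1)/2$. Note that $\|\nu(x)\|\le1$.

**LEMMA 5.3.** *There are a positive multiple $s$ of $\operatorname{lcm}(1,\dots,p+1)$ and a number $\delta\in(0,1/4]$, depending only on $p$, such that the following holds for large $k$. Given $z\in\mathbb Z^p$ with $\|z\|\le3p$ and a set $Z$ of at most $\delta k$ positions, there is a set $A$ of $s$ positions outside $Z$ with $\nu(A)=z$.*

PROOF. For $\omega\in\Omega=\prod_t[-k^t/2,k^t/2]$, let

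$$f_k(\omega)=\frac1k\sum_x\exp\Bigl(2\pi\mathrm i\sum_t\omega_t\nu_t(x)/k^t\Bigr).$$

Let $\xi_1,\xi_2,\dots$ be independent uniformly random positions. For $z\in\mathbb Z^p-n\bar u$ and $w=(z_t/k^t)_t$, Fourier inversion gives

$$k^D\Pr\Bigl(\sum_{i\le n}\nu(\xi_i)=z\Bigr)=\int_\Omega f_k(\omega)^ne^{-2\pi\mathrm i\omega\cdot w}\,d\omega.\tag{5.3}$$

We use Weyl's inequality in the following form [9, Proposition 4.3]. There is $c=c(p)$ such that, if $0<\eta\le1/2$ and $|f_k(\omega)|\ge\eta$, then some integer $q$ with $1\le q\le\eta^{-c}$ satisfies

$$\operatorname{dist}(q\omega_t/k^t,\mathbb Z)\le\eta^{-c}k^{-t}\qquad(t=1,\dots,p).$$

The set where $|f_k|\ge\eta$ thus has measure at most $\eta^{-c}(2\eta^{-c})^p$. It follows that $\int_\Omega|f_k|^{n_0}\le C$ for some $n_0$ and $C$ depending only on $p$. Consequently,

$$\Pr\Bigl(\sum_{i\le n}\nu(\xi_i)=z\Bigr)\le Ck^{-D}\qquad\text{for all }z\text{ and all }n\ge n_0.\tag{5.4}$$

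We claim that there is $\rho\in(0,1)$ such that $|f_k(\omega)|\le\rho$ for large $k$ and all $\omega\in\Omega$ with $|\omega|\ge1$. Otherwise, there is a sequence with $k\to\infty$, $|\omega|\ge1$ and $|f_k(\omega)|\to1$. By Weyl's inequality, along a subsequence we have

$$\omega_t=k^ta_t/q+\gamma_t+o(1),$$

where $q$, the integers $a_t$ and the reals $\gamma_t$ are fixed, $|a_t/q|\le1/2$, and the error tends to zero as $k\to\infty$. Splitting the positions into residue classes, we see that $|f_k(\omega)|$ tends to the product of two moduli. The first is that of the mean of the periodic function $\exp(2\pi\mathrm i\,a\cdot u(x)/q)$. The second is that of $\int_0^1\exp(2\pi\mathrm i\sum_t\gamma_ty^t/t!)\,dy$.

Both must equal $1$. Hence $\gamma=0$ and, since $u(0)=0$, all the numbers $a\cdot u(x)/q$ are integers. Taking $x=1,\dots,p$ gives $a/q\in\mathbb Z^p$, so $a=0$. Then $\omega\to0$, a contradiction.

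On the unit ball, $f_k$ converges uniformly to $f(\omega)=\mathbb E\,e^{2\pi\mathrm i\omega\cdot V}$, where $V$ is the centred version of $(U^t/t!)_{t\le p}$ and $U$ is uniform on $[0,1]$. The covariance matrix of $V$ is nonsingular, and $|f|<1$ away from the origin. So $|f(\omega)|\le e^{-c'|\omega|^2}$ on the unit ball, for some $c'>0$. Rescaling by $\sqrt s$ and using dominated convergence, we find that

$$s^{p/2}\int_{|\omega|\le1}f(\omega)^se^{-2\pi\mathrm i\omega\cdot w}\,d\omega$$

tends to a positive constant as $s\to\infty$, uniformly for $w\in[-3p,3p]^p$.

Fix a multiple $s\ge n_0+2$ of $\operatorname{lcm}(1,\dots,p+1)$ for which the integral over the unit ball exceeds $3C\rho^{s-n_0}$ for all such $w$. With $n=s$, the region $|\omega|>1$ contributes at most $C\rho^{s-n_0}$ in modulus to (5.3). Since $s\bar u\in\mathbb Z^p$, for large $k$ and the given $z$ we obtain

$$\Pr\Bigl(\sum_{i\le s}\nu(\xi_i)=z\Bigr)\ge C\rho^{s-n_0}k^{-D}.$$

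By (5.4), the solutions with some $\xi_i\in Z$ have total probability at most $s\delta Ck^{-D}$. Those with a repeated position have total probability at most $s^2Ck^{-D-1}$. Take $\delta=\rho^{s-n_0}/(2s)$. For large $k$, a solution of neither kind remains. □

PROOF OF LEMMA 3.4. We reserve pairs of sets with opposite moments, distribute the other positions nearly evenly, and use the reserve to remove the errors.

Put $K=\lceil\sqrt k\rceil$. Call the $2D$ vectors $K^a\mathbf e_t$, with $1\le t\le p$ and $0\le a<2t$, *basic*, where $\mathbf e_t$ is a coordinate vector. By expansion in base $K$, each $z\in\mathbb Z^p$ with $\|z\|\le p$ is an integer combination of basic vectors with coefficients of modulus at most $pK$.

For each basic $w$ and each *value* $a\in\{1,\dots,2pK\}$, reserve $\lceil4L/K\rceil+1$ pairs $(A^+,A^-)$ of $s$-sets with $\nu(A^\pm)=\pm aw$. The total number $N$ of pairs satisfies

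$$16pDL\le N\le8pD(2L+K).$$

Since $L\le k/g_0$ and $k\ge g_0$, a large $g_0$ ensures that $2sN\le\delta k$ and $\|aw\|\le2p(K^2/k)^p\le3p$. By Lemma 5.3, all the reserved sets can be chosen disjoint.

We build classes $1,\dots,L$. Each junction between classes $l$ and $l+1$ will use $4D$ pairs, giving one set of each pair to each of the two classes. The other pairs will be given to classes whole.

Fix now how many whole pairs each class will receive, allowing class $l$ at most $g_l/(4s)$. This is possible because $\sum_l\lfloor g_l/(4s)\rfloor\ge k/(8s)\ge N$. Class $l$ then receives at most $g_l/2+8Ds\le g_l$ reserved positions. The number $n_l$ of its remaining places is determined, and is a multiple of $\kappa$.

The vectors $\nu(x)$ of the unreserved positions sum to zero. By the Steinitz lemma [10], vectors of norm at most $1$ with sum zero in a $p$-dimensional normed space can be ordered so that every partial sum has norm at most $p$. Order the unreserved positions in this way, and cut them into consecutive sets $B_1,\dots,B_L$ of sizes $n_1,\dots,n_L$. Put $z^l=\nu(B_1\cup\dots\cup B_l)$. Then $z^0=z^L=0$, $\|z^l\|\le p$, and $z^l\in\mathbb Z^p$ by Lemma 2.1.

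Treat the junctions in turn. At junction $l$, expand $z^l$ in basic vectors, and consider a term $cw$. Call a value *exhausted* if fewer than two of its pairs for $w$ are unused. Fewer than $2L$ pairs for $w$ have been used, so fewer than $K/2$ values are exhausted. There are at least $pK$ values $a$ for which $a+c$ is also a value, so we can choose one for which neither $a$ nor $a+c$ is exhausted.

Take two distinct unused pairs, of values $a$ and $a+c$. Give class $l$ the positive set of the first and the negative set of the second, and give their partners to class $l+1$. Over all basic vectors, this adds $-z^l$ to the moment of class $l$ and $z^l$ to that of class $l+1$.

Finally, give class $l$ the set $B_l$ and its allotted number of unused pairs. It has $g_l$ positions, and its moment is $\nu(B_l)+z^{l-1}-z^l=0$. □

It remains to construct the layers. For a family $\mathcal G$ and a set $S$ of blocks, define

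$$\operatorname{cut}_{\mathcal G}(S)=\sum_{P\in\mathcal G}\min(|P\cap S|,|P\setminus S|).$$

If all members have at least two elements, then $\operatorname{cut}_{\mathcal G}(\{j\})=\deg_{\mathcal G}(j)$.

We must split the treatments into expanding families whose degrees are much smaller than $r$. There are too many sets $S$ to control all cuts directly. The next lemma controls only the unions of certain sets chosen in advance, and this will be enough.

**LEMMA 5.4.** *There is an absolute constant $C_0$ with the following property. Let $r\ge2$, $0<\eta\le1$ and $1\le h_1\le h\le r$, with $\eta^2h\ge C_0h_1\log r$. Let $\mathcal G,\mathcal U_1,\dots,\mathcal U_n$ be families of $r$-sets, with degrees at most $nh$ in $\mathcal G$ and at most $h_1$ in each $\mathcal U_e$. Then $\mathcal G$ has a partition $\mathcal G_1,\dots,\mathcal G_n$ such that*

$$\left|\operatorname{cut}_{\mathcal G_e}(S)-\frac{\operatorname{cut}_{\mathcal G}(S)}n\right|\le\eta h|S|\tag{5.5}$$

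*whenever $S$ is a single block or a union of members of $\mathcal U_e$.*

PROOF. Repeatedly bisect the index set $\{1,\dots,n\}$ as evenly as possible, and split $\mathcal G$ along with it. Suppose that an index set $I$ of size $m\ge2$ has received the family $\mathcal G_I$. For each of its two parts $J$, we shall arrange that

$$\left|\frac{\operatorname{cut}_{\mathcal G_J}(S)}{|J|}-\frac{\operatorname{cut}_{\mathcal G_I}(S)}m\right|\le\frac{\eta h|S|}{10m^{1/4}}\tag{5.6}$$

whenever $S$ is a single block or a union of members of one $\mathcal U_e$ with $e\in I$.

We have $m/3\le|J|\le2m/3$. Along any chain of bisections, the numbers $m^{-1/4}$ therefore sum to at most $2^{-1/4}/(1-(2/3)^{1/4})<10$. Thus (5.6) implies (5.5). Applied to the earlier bisections and single blocks, it also shows that $\mathcal G_I$ has degrees at most $2mh$.

Put each member of $\mathcal G_I$ independently into $\mathcal G_J$ with probability $|J|/m$, and otherwise into the other part. The terms of $\operatorname{cut}_{\mathcal G_I}(S)$ are at most $\min(r,|S|)$ and sum to at most $2mh|S|$. If (5.6) fails for either part, then $\operatorname{cut}_{\mathcal G_J}(S)$ differs from its mean by more than $\eta h|S|m^{3/4}/30$. By Hoeffding's inequality, this has probability at most

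$$2\exp\left(-\frac{\eta^2h\sqrt m\,|S|}{900\min(r,|S|)}\right).$$

A union of $a$ members of $\mathcal U_e$ has at least $ar/h_1$ elements, so for such a union the probability is at most $2r^{-C_0a\sqrt m/900}$. The same bound, with $a=1$, holds for a single block.

Form a graph whose vertices are the single blocks and the members of the families $\mathcal U_e$, $e\in I$. Join two vertices if they intersect, or if some member of $\mathcal G_I$ meets both. Assign to a vertex the random choices for the members of $\mathcal G_I$ that meet it. The maximum degree is at most

$$(r+2mhr^2)(1+mh_1)\le\Delta:=6m^2r^4.$$

If a connected set $U$ is a single block, or consists of members of one $\mathcal U_e$, let $B_U$ be the failure of (5.6) for its union. Let all other $B_U$ be empty. For a sufficiently large absolute $C_0$, we have $\Pr(B_U)\le\Delta^{-4|U|}$, so Lemma 5.2 gives an outcome avoiding all these events.

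For an arbitrary subfamily of $\mathcal U_e$, both the size and the cuts of its union add over its components in the graph. Hence (5.6) holds for all the required sets. □

PROOF OF LEMMA 3.5. Identify each treatment with the set of $r$ blocks that contain it, and let $\mathcal F$ be the resulting family. All its degrees equal $k$. Since $k>r^{1/8}$, we can choose an even integer $L$ such that

$$h=\frac{k}{5L}\in[r^{1/9},2r^{1/9}].$$

Put $n=5L$, $h_1=3\log^2r$ and $H=6h$.

*Step 1: Partitioning the treatments.* Let $n'=\lfloor h/\log^2r\rfloor$, so that $\log^2r\le h/n'\le2\log^2r$. Apply Lemma 5.4 to split $\mathcal F$ into $nn'$ parts, using empty auxiliary families and the values $1/2$, $1$, $h/n'$ in place of $\eta,h_1,h$. Every part has all its degrees between $1$ and $h_1$.

Keep $n$ of these parts as $\mathcal U_1,\dots,\mathcal U_n$, and let $\mathcal G$ consist of all other treatments. The degrees of $\mathcal G$ lie between $n(h-h_1)$ and $nh$. By (2.3),

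$$\operatorname{cut}_{\mathcal G}(S)/n\ge(\alpha h/2-h_1)|S|\qquad(|S|\le b/2).\tag{5.7}$$

Now apply Lemma 5.4 to $\mathcal G,\mathcal U_1,\dots,\mathcal U_n$ with $\eta=\alpha/20$. This is allowed for large $r$, since $\alpha^2h\ge r^{1/90}$. Call the families $\mathcal Q_e=\mathcal U_e\cup\mathcal G_e$ *pools*. They partition the treatments, and

$$\deg_{\mathcal Q_e}(j)=(1+o(1))h\qquad\text{for all }e,j.\tag{5.8}$$

*Step 2: Expansion.* We claim that a family $\mathcal P$ is $H^3$-expanding if it contains a pool $\mathcal Q_e$, has degrees at most $H$, and has all members of size at least $r/4$.

Let $\mathcal T\subseteq\mathcal P$. Let $W$ be the set of blocks covered by both $\mathcal T$ and its complement, and let $X$ be the set covered only by $\mathcal T$. After interchanging $\mathcal T$ and its complement if necessary, we may assume that $|X|\le b/2$.

Let $S$ be the union of the members of $\mathcal U_e\cap\mathcal T$. Since $\mathcal U_e$ covers every block, $X\subseteq S\subseteq X\cup W$. If $P\in\mathcal T$, then $P\setminus S\subseteq W$. If $P\notin\mathcal T$, then $P\cap S\subseteq W$. It follows that

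$$\operatorname{cut}_{\mathcal G_e}(S)\le2h|W|.$$

Adding one block to a set changes $\operatorname{cut}_{\mathcal G}/n$ by at most $h$. So (5.5) and (5.7) give

$$\operatorname{cut}_{\mathcal G_e}(S)\ge(\alpha h/2-h_1)|X|-h|W|-\frac{\alpha h}{20}(|X|+|W|).$$

For large $r$ we have $h_1\le\alpha h/20$, and the last two displays imply $|X|\le10|W|/\alpha$. Counting the incidences of $\mathcal T$ now gives

$$|\mathcal T|\,r/4\le H(|X|+|W|)\le11H|W|/\alpha.$$

Since $\alpha r=r^{19/20}$ and $H^4=O(r^{4/9})$, we obtain $\partial\mathcal T=|W|\ge H^3|\mathcal T|$ for large $r$. This proves the claim. In particular, Lemma 5.1(ii) applies to such a family with any modulus up to $H^2$.

*Step 3: Making the block degrees exact.* Write $k=k_1+\dots+k_L$, where each $k_l$ is a multiple of $\kappa$ within $\kappa$ of $5h$.

By [15, Theorem 1.1], there is an $8$-regular bipartite multigraph $\Gamma$ on $\{1,\dots,L\}$ whose second eigenvalue is at most $2\sqrt7$. Every set $U$ of at most $L/2$ vertices is therefore left by at least $(4-\sqrt7)|U|\ge|U|$ edges. Index the $5L$ pools by the $L$ vertices and $4L$ edges of $\Gamma$. Each vertex will keep its own pool, and each edge pool will be shared between its two ends.

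For each block $j$, we seek integers $a_{el}(j)$, indexed by edges $e$ and their ends $l$, such that

$$\begin{aligned}a_{el}(j)+a_{el'}(j)&=\deg_{\mathcal Q_e}(j)&&\text{for each edge }e=ll',\\ \sum_{e\ni l}a_{el}(j)&=k_l-\deg_{\mathcal Q_l}(j)&&\text{for each vertex }l.\end{aligned}\tag{5.9}$$

Start with $a_{el}(j)=\deg_{\mathcal Q_e}(j)/2$. The edge equations hold. By (5.8), the errors in the vertex equations are $o(h)$, and they sum to zero because the pools partition $\mathcal F$. The total error over any vertex set is thus at most $o(h)$ times the number of edges leaving it. By max-flow min-cut, transfers of size $o(h)$ along the edges remove all the errors.

The coefficient matrix of (5.9) is the incidence matrix of a bipartite graph, and so is totally unimodular. A real solution with integer right sides can therefore be rounded, each entry up or down, to an integer solution. This gives integers $a_{el}(j)=(1/2+o(1))h$ satisfying (5.9).

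We also need the totals $A_{el}=\sum_ja_{el}(j)$ to be multiples of $\kappa$. They solve the same system with right sides $r|\mathcal Q_e|$ and $bk_l-r|\mathcal Q_l|$, all of which are divisible by $\kappa$. Rounding $A/\kappa$ gives a solution $A'$ in multiples of $\kappa$, with $|A'_{el}-A_{el}|\le\kappa$. Add $A'_{el}-A_{el}$ to $a_{el}(1)$. This preserves (5.9) and the estimate for $a_{el}(j)$, and gives the required divisibility.

For each edge $e=ll'$, apply Lemma 5.1(ii) to $\mathcal Q_e$, with $a_j=a_{el}(j)$, modulus $\kappa$ and all residues zero. Each $P\in\mathcal Q_e$ splits into $P'$ and $P\setminus P'$. Both have size $(1/2+o(1))r$, and both sizes are multiples of $\kappa$. Give $P'$ to $l$ and $P\setminus P'$ to $l'$.

Let $\mathcal P_l$ consist of $\mathcal Q_l$ and all the sets given to $l$. These $L$ families partition the incidences of $d$. Every block has degree exactly $k_l\le H$ in $\mathcal P_l$, and every member of $\mathcal P_l$ has size divisible by $\kappa$. By Step 2, $\mathcal P_l$ is $H^3$-expanding.

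*Step 4: Forming the layers.* Fix $l$, and write $k_l=g+g'$ with $\gcd(g,g')=\kappa$ and $g,g'\ge k_l/2-2\kappa$. To do so, put $m=k_l/\kappa$ and take $g/\kappa,\ g'/\kappa$ to be $(m\pm1)/2$ if $m$ is odd, $m/2\pm1$ if $m\equiv0\pmod4$, and $m/2\pm2$ if $m\equiv2\pmod4$.

For each $P\in\mathcal P_l$, since $\kappa$ divides $|P|$, there is an integer $\rho_P$ with

$$\rho_P\equiv0\pmod g,\qquad \rho_P\equiv|P|\pmod{g'}.$$

As $\sum_P|P|=b(g+g')$, we have $\sum_P\rho_P\equiv bg$ modulo both $g$ and $g'$. Apply Lemma 5.1(ii) with $a_j=g$ and modulus $\operatorname{lcm}(g,g')\le H^2$.

The selected sets cover each block $g$ times and have sizes divisible by $g$, so they form a layer of width $g$. Their complements form a layer of width $g'$. Both widths are multiples of $\kappa$, and both exceed $h\ge r^{1/9}$ for large $r$. Doing this for every $l$ completes the proof. □
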